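\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Approximate shortest paths on undirected graphs from a linear network with polylogarithmic precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear recurrent network that is wired like a graph encodes distances in the logarithm of its response. With equal synapses the response can fall by a constant factor at every step, so a graph with $n$ nodes may demand of order $n$ bits of precision. Here we show that graded synapses remove this obstacle if a small relative error is allowed. For every connected, undirected, unweighted graph and every $\delta\in[1/n,1/2]$, one can precompute a symmetric matrix $\mathbf W$ of positive weights on the edges such that
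$$
\mu D_{xy}-O(\ln n)\;\le\;-\ln\Big[\Big(\mathbf I-\frac{\mathbf W}{\cosh\mu}\Big)^{-1}\Big]_{xy}\;\le\;(1+\delta)\,\mu D_{xy}+\beta
$$
for all pairs of nodes and all $\mu\ge 1/n$. Here $D_{xy}$ is the graph distance, $\beta=(1/\delta)^{O(\kappa)}$, and $\kappa=\log_2(2\ln n/\ln(1/\delta))$. For fixed $\delta$, a network with one unit per node, adjustable gain, and polylogarithmically many bits of precision therefore reports all distances with relative error $O(\delta)$. It also guides a randomized local agent along nearly shortest paths. The inequality is a converse to the Carne--Varopoulos bound for random walks. For large $n$ and $\delta\le(\ln\ln n)^{-2}$ we prove that its additive term $\beta$ is optimal up to the constant in the exponent. On directed graphs, nonnegative synapses can require $\Omega(\sqrt n)$ bits.
\end{abstract}

\section{Introduction}

Jing and Meister \cite{JM} showed that a linear recurrent network can solve the all-pairs shortest path problem. The network has one unit for each node of a graph and one synapse for each edge. At low gain, the logarithm of the response at one node to an input at another is nearly proportional to the distance between them. They call the resulting measure the R-distance. It underlies a model of animal navigation \cite{endotaxis}.

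They also identified the main weakness of the scheme. The response decays exponentially with distance, and the gain cannot be raised past the point where the network becomes unstable. The number of bits that a unit must resolve therefore grows in proportion to the distance to be covered. This limits the method on digital machines, and far more severely in analog hardware.

Is that cost inherent in linear networks, or does it come from making all the synapses equal? For a single pair of nodes one can strengthen the synapses along a shortest path. But a strong path drains the signal from every weaker path that crosses it, and one set of synapses has to serve all pairs at all distances. We show that these conflicts can be resolved on every undirected graph. For any fixed relative error, the required precision drops from linear to polylogarithmic in the number of nodes. The network keeps the wiring of the graph, and only the strengths of its synapses change. Those strengths are computed in advance.

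Section~\ref{sec:circuit} describes the circuit and states the main theorem, and Section~\ref{sec:decay} derives it from a combinatorial result on systems of shortest paths. Section~\ref{sec:finite} turns it into guarantees for distance estimates and for navigation in the presence of noise. Section~\ref{sec:limits} gives lower bounds. The two longer constructions appear in the Appendix.

\section{An analog circuit with graded synapses}\label{sec:circuit}

Unless stated otherwise, $G$ is a connected, undirected, unweighted simple graph with $n\ge2$ nodes, and $D_{xy}$ is the distance between $x$ and $y$. All implied constants are absolute. A network of linear units with gain $\gamma$ and synaptic matrix $\mathbf W$ responds to an input $\vec u$ with the output $\gamma(\mathbf I-\gamma\mathbf W)^{-1}\vec u$. In \cite{JM} the synaptic matrix of an unweighted graph is its adjacency matrix.

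\begin{example}
Attach a path with $n-4$ edges to a clique on four nodes, and use the adjacency matrix. Stability requires $\gamma<1/3$. For an input in the clique, the outputs along the path obey $v_i=\gamma(v_{i-1}+v_{i+1})$, with the second term absent at the far end. Induction from that end gives $v_i\le v_{i-1}/2$. So at every stable gain the outputs span a factor of at least $2^{n-4}$. \qed
\end{example}

We instead give each edge a \emph{conductance} $c_{xy}=c_{yx}>0$, with $c_{xy}=0$ for non-edges, and set
\begin{equation}\label{eq:W}
m_x=\sum_y c_{xy},\qquad W_{xy}=\frac{c_{xy}}{\sqrt{m_xm_y}} .
\end{equation}
This matrix has spectral radius $1$. Conversely, a symmetric matrix of spectral radius $1$ that is positive on the edges and zero elsewhere has this form: take $c_{xy}=W_{xy}\psi_x\psi_y$, where $\psi$ is its Perron vector. We write the gain as $\gamma=1/\cosh\mu$ with $\mu>0$, and define
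\begin{equation}\label{eq:R}
\mathbf Y(\mu)=(\mathbf I-\gamma\mathbf W)^{-1},\qquad R_{xy}(\mu)=-\frac1\mu\ln Y_{xy}(\mu).
\end{equation}
Thus $R_{xy}$ is the R-distance with the logarithm taken to the base $e^{-\mu}$, which is the attenuation per step on an infinite uniform path.

The conductances also define a random walk on $G$, with transition probabilities $P_{xy}=c_{xy}/m_x$. Let $\tau_y$ be the time of its first visit to $y$. For comparison, let $T_\ell$ be the time at which simple random walk on $\mathbb Z$, started at $0$, first visits $\ell$. For $1/n\le\delta\le1/2$ put
\begin{equation}\label{eq:kappa}
\kappa=\log_2\frac{2\ln n}{\ln(1/\delta)},\qquad\text{so that}\quad 1\le\kappa\le1+\log_2\log_2 n .
\end{equation}

\begin{theorem}\label{thm:main}
For every connected undirected graph $G$ and every $\delta\in[1/n,1/2]$ there are conductances and a number $\beta\le(1/\delta)^{O(\kappa)}$ such that, for all nodes $x,y$ and all $\mu\ge1/n$,
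\begin{equation}\label{eq:main}
\mu D_{xy}-\ln(9n^2)\;\le\;-\ln Y_{xy}(\mu)\;\le\;(1+\delta)\,\mu D_{xy}+\beta .
\end{equation}
Moreover, for all $x,y$ and all times $t$,
\begin{equation}\label{eq:hit}
\P_x(\tau_y\le t)\;\ge\;e^{-\beta}\;\P\big(T_{\lfloor(1+\delta)D_{xy}\rfloor}\le t\big).
\end{equation}
The conductances take $O(\log n)$ different values and can be found in randomized polynomial time.
\end{theorem}

For fixed $\delta$ one has $\beta=(\log n)^{O(\log(1/\delta))}$. The conductances depend neither on the pair $x,y$ nor on the gain.

\section{The decay of the response}\label{sec:decay}

\subsection{A bound for arbitrary synapses}

The left inequality in (\ref{eq:main}) holds for all conductances. It is a form of the Carne--Varopoulos bound \cite{Carne,Varopoulos}. We prove it by exponential conjugation, as in \cite{Davies}, in a version that will also serve for the lower bound.

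\begin{lemma}\label{lem:decay}
Let $0\le\nu<\mu$. Give the edges lengths $\lambda_{uv}>0$ such that
\begin{equation}\label{eq:admissible}
\sum_v c_{uv}\cosh(\nu\lambda_{uv})\le m_u\cosh\nu\qquad\text{for every node }u,
\end{equation}
and let $D^\lambda$ be the resulting distance. Then $Y_{xy}(\mu)\le\big(1+2(\mu-\nu)^{-2}\big)\,e^{-\nu D^\lambda_{xy}}$.
\end{lemma}

\begin{proof}
Put $f_v=\nu D^\lambda_{xv}$ and $M_{uv}=e^{f_u}W_{uv}e^{-f_v}$. The symmetric part of $\mathbf M$ has the nonnegative entries $W_{uv}\cosh(f_u-f_v)$. By (\ref{eq:admissible}) it maps the positive vector $(\sqrt{m_v})_v$ to at most $\cosh\nu$ times itself, so its norm is at most $\cosh\nu$. Hence $\langle w,(\mathbf I-\gamma\mathbf M)w\rangle\ge(1-\gamma\cosh\nu)\|w\|^2$ for all real $w$. It follows that no entry of $(\mathbf I-\gamma\mathbf M)^{-1}$ exceeds $(1-\gamma\cosh\nu)^{-1}$. The $(y,x)$ entry is $e^{f_y}Y_{xy}$. Finally,
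\begin{equation}\label{eq:cosh}
\cosh\mu\ge\cosh\nu\,\cosh(\mu-\nu)\ge\big(1+\tfrac12(\mu-\nu)^2\big)\cosh\nu ,
\end{equation}
which gives $(1-\gamma\cosh\nu)^{-1}\le1+2(\mu-\nu)^{-2}$.
\end{proof}

With unit lengths and $\nu=\mu-1/n$ we obtain $Y_{xy}\le3n^2e^{1-\mu D_{xy}}\le9n^2e^{-\mu D_{xy}}$, as claimed.

\subsection{A sparse system of roads}

Number the edges $1,2,\dots$ and break ties between shortest paths by giving edge $i$ the length $1+2^{-i}$. This selects one shortest path between any two distinct nodes, which we call a \emph{road}. A subpath of a road is a road, and two roads that meet intersect in one common subpath, possibly a single node. From now on length again means the number of edges, written $|Q|$ for a road $Q$.

Let $L=\lceil\log_2n\rceil+1$. By (\ref{eq:kappa}), $L=O(2^\kappa\ln(1/\delta))\le(1/\delta)^{O(\kappa)}$. The \emph{class} of $Q$ is $\lceil\log_2|Q|\rceil\in\{0,\dots,L-1\}$. Let $B(z,r)$ be the set of nodes within distance $r$ of $z$.

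A list of roads is \emph{$(r,N)$-sparse} if every ball $B(z,r)$ meets at most $N$ of its members. A set $\cH$ of roads has \emph{congestion} at most $N$ if, for every $j$, its roads of class $j$ are $(2^j,N)$-sparse. A \emph{route} in $\cH$ is a walk formed by concatenating \emph{hops}, each of which is a road of $\cH$ or any single edge of $G$.

\begin{theorem}\label{thm:roads}
For every connected undirected graph and every $\delta\in[1/n,1/2]$ there are a number $N\le(1/\delta)^{O(\kappa)}$ and a set $\cH$ of roads of congestion at most $N$ with the following property. Any two nodes $x,y$ are joined by a route in $\cH$ with at most $N$ hops and length at most $(1+\delta)D_{xy}$. The set can be found in randomized polynomial time.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:roads}.
\end{proof}

\subsection{From roads to synapses}

We give longer roads the right of way. For an edge $e$, let $J(e)$ be one more than the largest class of a road of $\cH$ that contains $e$, and let $J(e)=0$ if there is no such road. Define
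\begin{equation}\label{eq:cond}
c_e=n^{3J(e)}.
\end{equation}
Call a path a \emph{lane} if its edges share one conductance $a$ and each of its interior nodes $v$ has $m_v\le(2+n^{-2})a$. In particular, a single edge is a lane.

\begin{lemma}\label{lem:lanes}
Every road of $\cH$ is a concatenation of at most $2NL$ lanes.
\end{lemma}

\begin{proof}
Let $Q\in\cH$ have class $j$. For each $j'\ge j$ it lies in a ball of radius $2^{j'}$. So it meets at most $NL$ roads $Q'\in\cH$ of class at least $j$, itself included. Cut $Q$ at the ends of all the intersections $Q\cap Q'$. This leaves at most $2NL$ pieces.

Each $Q'$ either contains a given piece or avoids all its edges and interior nodes. Hence $J$ is constant on the piece, with value at least $j+1$. If $Q'$ passes through an interior node $v$ of the piece, it uses the two edges of the piece at $v$ and no others. Every other edge at $v$ therefore has $J\le j$, and there are fewer than $n$ of them.
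\end{proof}

\begin{lemma}\label{lem:cross}
If a lane of length $\ell$ joins $x$ to $y$, then $\P_x(\tau_y\le t)\ge n^{-3L-3}\,\P(T_\ell\le t)$ for all $t$.
\end{lemma}

\begin{proof}
Number the nodes of the lane $0,\dots,\ell$. Consider the trajectories that step from $0$ to $1$ and then move along the lane until they reach $\ell$, without returning to $0$.

Simple random walk started at $1$ reaches $\ell$ before $0$ with probability $1/\ell$, and its mean time to reach one of the two is $\ell-1$. Condition it on reaching $\ell$ first, and let $T^*$ be one plus the time taken. Then $\E[T^*-1]\le\ell(\ell-1)\le n^2$. Also, $T^*$ has the law of the time that elapses between $T_\ell$ and the last preceding visit to $0$. Hence $\P(T^*\le t)\ge\P(T_\ell\le t)$.

On $G$, the first step of such a trajectory has probability at least $n^{-3L-1}$. Each later step has probability at least $1/(2+n^{-2})\ge\frac12e^{-1/(2n^2)}$. Therefore
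$$
\P_x(\tau_y\le t)\ge\frac{n^{-3L-1}}{\ell}\,\E\Big[\mathbf 1_{\{T^*\le t\}}\,e^{-(T^*-1)/(2n^2)}\Big]\ge n^{-3L-2}\,\P(T^*\le t)\,e^{-1/2}.
$$
The last step uses the positive correlation of two decreasing functions of $T^*$, followed by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the conductances (\ref{eq:cond}) and put $\beta=2N^2L(3L+3)\ln n$. By Theorem~\ref{thm:roads} and Lemma~\ref{lem:lanes}, $x$ is joined to $y$ by a sequence of at most $2N^2L$ lanes, of total length at most $(1+\delta)D_{xy}$. The time $\tau_y$ is at most the time the walk needs to visit their ends in order. By the strong Markov property, that is a sum of independent hitting times. Apply Lemma~\ref{lem:cross} to one summand at a time, conditioning on the others. Since a sum of independent copies of $T_{\ell_1},T_{\ell_2},\dots$ has the law of $T_{\ell_1+\ell_2+\cdots}$, this proves (\ref{eq:hit}).

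Now $\E_x\gamma^{\tau_y}=(1-\gamma)\sum_t\gamma^t\,\P_x(\tau_y\le t)$, and $\E\gamma^{T_\ell}=e^{-\mu\ell}$. So (\ref{eq:hit}) gives $\E_x\gamma^{\tau_y}\ge e^{-\beta-(1+\delta)\mu D_{xy}}$, and likewise with $x$ and $y$ exchanged. From (\ref{eq:W}),
$$
Y_{xy}=\sqrt{\frac{m_x}{m_y}}\,\sum_{t\ge0}\gamma^t[\mathbf P^t]_{xy}\ge\sqrt{\frac{m_x}{m_y}}\;\E_x\gamma^{\tau_y}.
$$
Because $\mathbf Y$ is symmetric, $Y_{xy}^2=Y_{xy}Y_{yx}\ge\E_x\gamma^{\tau_y}\,\E_y\gamma^{\tau_x}$. This is the right inequality in (\ref{eq:main}). The left one was proved after Lemma~\ref{lem:decay}.
\end{proof}

\section{The R-distance at finite precision}\label{sec:finite}

We keep the network and the value of $\beta$ from the preceding proof. Note that $\beta\ge\ln(9n^2)$ and $1\le m_x\le e^{\beta}$. Put
$$
b=10\beta/\delta\le(1/\delta)^{O(\kappa)},
$$
and suppose that each reading $\tilde Y_{xy}(\mu)$ differs from $Y_{xy}(\mu)$ by an arbitrary error of size at most $e^{-2b}$.

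This model also covers noise inside the network. For $\mu\ge1/n$ we have $\|\mathbf Y\|\le(1-\gamma)^{-1}\le3n^2$. So additive errors of size $n^{-O(1)}e^{-2b}$ in the inputs, or in the entries of $\gamma\mathbf W$, change each entry of the response by less than $e^{-2b}$. Fixed-point accuracy of $O(b)$ bits suffices throughout.

\subsection{Global distance estimates}

The gain is set by a simple control rule: use the lowest gain at which the response is still detectable.

\begin{theorem}\label{thm:readout}
For $x\ne y$, let $\mu$ be the largest of the values $1/n,2/n,4/n,\dots$ with $\tilde Y_{xy}(\mu)\ge e^{-b}$. This value exists and is among the first $O(\log n)$. It satisfies $\mu D_{xy}\ge2\beta/\delta$ and
$$
(1-\delta)D_{xy}\;\le\;-\frac1\mu\ln\tilde Y_{xy}(\mu)\;\le\;(1+2\delta)D_{xy}.
$$
\end{theorem}

\begin{proof}
By (\ref{eq:main}) the test succeeds at $\mu=1/n$ and fails for $\mu>2b$. Also $b\le n^{O(1)}$, because $\kappa\ln(1/\delta)\le2\ln n$. For the chosen $\mu$ the test fails at $2\mu$, so $Y_{xy}(2\mu)<2e^{-b}$. Then (\ref{eq:main}) gives $3\mu D_{xy}+\beta\ge b-1$, and hence $\mu D_{xy}\ge2\beta/\delta$. At $\mu$ itself, $\ln\tilde Y_{xy}$ is within $1$ of $\ln Y_{xy}$. Divide (\ref{eq:main}) by $\mu$ and use $(\beta+1)/\mu\le\delta D_{xy}$.
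\end{proof}

\subsection{Local navigation}

Approximate distances do not by themselves make greedy descent efficient, since their errors can far exceed one step. We therefore use a rule based on synaptic currents. Fix a goal $g$ and numbers $0<\nu<\mu$, and let $u_x=Y_{gx}(\mu)/\sqrt{m_x}$. From $x\ne g$, the agent moves to a neighbor $y$ with probability proportional to
\begin{equation}\label{eq:rule}
a_{xy}=c_{xy}\,\big(u_y-u_x\cosh\nu\big)_+ .
\end{equation}
The rule needs only quantities at $x$ and its neighbors. The next theorem bounds the length of the trip in terms of the response at its start.

\begin{theorem}\label{thm:navigate}
For any conductances and any start $s\ne g$, the agent reaches $g$ without visiting a node twice. Its number of steps $\Lambda$ satisfies
$$
\E\,e^{2\nu\Lambda}\;\le\;\frac{2}{(\mu-\nu)^2}\Big(\frac{Y_{gg}}{Y_{gs}}\Big)^2 .
$$
\end{theorem}

\begin{proof}
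Call $(x,y)$ an arc if $x\ne g$ and $a_{xy}>0$. For an arc put $a'_{xy}=c_{xy}(u_y\cosh\nu-u_x)>0$. Let $O_x$ be the sum of $a$ over the arcs leaving $x$, and $I_x$ the sum of $a'$ over the arcs entering $x$.

For $x\ne g$, the identity $\mathbf Y(\mathbf I-\gamma\mathbf W)=\mathbf I$ reads $\sum_yc_{xy}u_y=m_xu_x\cosh\mu$. Subtract $m_xu_x\cosh\nu$ and separate the positive and negative terms. This gives
\begin{equation}\label{eq:node}
O_x\ge I_x+(\cosh\mu-\cosh\nu)\,m_xu_x>0 .
\end{equation}
So the agent can always move. Since $u$ increases strictly along arcs, it reaches $g$ without repeating a node. On every arc, using $1+e^{2\nu}=2e^\nu\cosh\nu$,
\begin{equation}\label{eq:arc}
a'_{xy}u_y-e^{2\nu}a_{xy}u_x=c_{xy}\,(u_y-e^\nu u_x)^2\cosh\nu\;\ge\;0 .
\end{equation}

Take a path of arcs $s=x_0,\dots,x_k=g$. By (\ref{eq:arc}) and then (\ref{eq:node}), its probability multiplied by $e^{2\nu k}$ is
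$$
\prod_{i=0}^{k-1}\frac{e^{2\nu}a_{x_ix_{i+1}}}{O_{x_i}}
\le\frac{u_g}{u_s}\prod_{i=0}^{k-1}\frac{a'_{x_ix_{i+1}}}{O_{x_i}}
\le\frac{u_gI_g}{u_sO_s}\prod_{i=0}^{k-1}\frac{a'_{x_ix_{i+1}}}{I_{x_{i+1}}} .
$$
The last product is the probability that a chain started at $g$, which follows arcs backwards in proportion to $a'$, traces this path. These events are disjoint for different paths from $s$. Summing over paths gives $\E e^{2\nu\Lambda}\le u_gI_g/(u_sO_s)$. Finally insert $I_g\le m_gu_g\cosh\nu$, the bound (\ref{eq:node}) for $O_s$, and (\ref{eq:cosh}).
\end{proof}

\begin{corollary}\label{cor:navigate}
In the network of Theorem~\ref{thm:main}, choose $\mu$ for the pair $g,s$ as in Theorem~\ref{thm:readout}, and put $\nu=(1-\delta)\mu$. An agent that applies (\ref{eq:rule}) to the noisy readings reaches $g$ within $(1+8\delta)D_{gs}$ steps with probability at least $1-2/n^2$.
\end{corollary}

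\begin{proof}
First let the readings used in (\ref{eq:rule}) be exact. We have $\mu-\nu\ge n^{-2}$ and $Y_{gg}\le3n^2$. By Markov's inequality and (\ref{eq:main}), with probability at least $1-n^{-2}$,
$$
\nu\Lambda\le\tfrac12\ln(18n^{10})+(1+\delta)\mu D_{gs}+\beta\le(1+\delta)\mu D_{gs}+4\beta\le(1+3\delta)\mu D_{gs}.
$$
For $\delta\le1/2$ this implies $\Lambda\le(1+8\delta)D_{gs}$.

Along the exact trajectory, $u_x\ge u_s\ge e^{-b-\beta}$. Noise changes the numbers $a_{xy}$ at $x$ by at most $2m_xe^{-2b}\cosh\nu$ in total. By (\ref{eq:node}) and (\ref{eq:cosh}), that is a fraction at most $4n^4e^{\beta-b}\le n^{-3}$ of $O_x$. The noisy and exact agents can thus be coupled to agree on the whole trip, except with probability $n^{-2}$.
\end{proof}

\section{Limits on precision}\label{sec:limits}

\subsection{A matching lower bound}

The dependence of $\beta$ on $n$ and $\delta$ might look like an artifact of the construction. For small $\delta$ it is unavoidable.

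\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and $1/n\le\delta\le(\ln\ln n)^{-2}$. There is a connected undirected graph with $n$ nodes on which, for every choice of conductances, some pair $s,g$ satisfies
$$
-\ln Y_{sg}(\mu)\;\ge\;(1+\delta)\,\mu D_{sg}+\frac{\mu}{16}\,(1/\delta)^{\kappa/320}-\ln(23n^2)\qquad\text{for all }\mu\in[1/n,1].
$$
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In this range $\ln n=2^{\kappa-1}\ln(1/\delta)=(1/\delta)^{o(\kappa)}$. Taking $\mu=1$, the best additive term in (\ref{eq:main}) that can be achieved on all graphs with $n$ nodes is therefore
$$
\beta=(1/\delta)^{\Theta(\kappa)} .
$$
For example, it is $\exp\Theta((\ln\ln n)^2)$ at $\delta=1/\ln n$, and $n^{\Theta(1)}$ at $\delta=1/n$. The same holds for (\ref{eq:hit}), which implies the right inequality of (\ref{eq:main}).

\subsection{Directed graphs}

On directed graphs, no choice of nonnegative synapses can even keep all reachable nodes detectable at polylogarithmic precision.

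\begin{example}
Direct the edges of a $k\times k$ grid rightwards and upwards, and give them nonnegative weights $W_{xy}$, with the gain absorbed. The response $Y_{xy}$ is the sum, over directed paths from $x$ to $y$, of the products of their weights. Suppose that $e^{-b}\le Y_{xy}\le e^b$ whenever such a path exists.

Let $g$ be the top right corner and put $p_{xy}=W_{xy}Y_{yg}/Y_{xg}$. At each $x\ne g$ these numbers sum to $1$. As $(k-1)^2$ nodes have two outgoing edges, the product of $p$ over all edges is at most $4^{-(k-1)^2}$. On the other hand, each of the $2k$ rows and columns is the only path between its ends, so the product of $p$ along it is at least $e^{-3b}$. Hence $6kb\ge(k-1)^2\ln4$, and $b=\Omega(\sqrt n)$. \qed
\end{example}

\section{Discussion}

\subsection{Related work}

Distances are recovered from diffusion in Varadhan's formula \cite{Varadhan}, in the heat method \cite{Crane}, in walk distances \cite{Chebotarev}, and in the R-distance \cite{JM}. These methods take the medium as given and become exact in a limit where the signal vanishes. On digital computers, exponentially small entries of an inverse can be handled by specialized solvers \cite{GNY}. Our approach is to design the medium so that the entries one needs are not exponentially small.

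Carne's bound \cite{Carne} states that $[\mathbf P^t]_{xy}\le\sqrt{m_y/m_x}\;\P(|S_t|\ge D_{xy})$, where $S_t$ is simple random walk on $\mathbb Z$. In this sense no reversible walk travels faster than the walk on a line. Inequality (\ref{eq:hit}) says that every graph carries one reversible walk that travels almost that fast between all pairs of nodes, up to the factor $e^{-\beta}$. We know of no earlier converse of this kind. The closest result is due to Olesker-Taylor and Zanetti \cite{OZ}, who weight a breadth-first tree to obtain a chain with relaxation time $O(\operatorname{diam}(G)^2)$. That result concerns the scale of the diameter and does not recover distances between pairs.

The set $\cH$ in Theorem~\ref{thm:roads} is a hopset in the sense of Cohen \cite{Cohen}, with an added sparsity condition reminiscent of highway dimension \cite{AFGW}. Ashvinkumar, Bernstein, Deng, Gao and Wein \cite{ABDGW} construct hopsets of stretch $1+\delta$ with $O((k/\delta)^k\log^2n)$ hops in which each node lies on $O(kn^{1/k}\log^2n)$ of the paths. They ask whether both quantities can be polylogarithmic for constant $\delta$. Theorem~\ref{thm:roads} answers this affirmatively for unweighted graphs. It also controls whole balls, which is what limits the crossings along a road in Lemma~\ref{lem:lanes}.

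Several ingredients are borrowed. Bridging the first and last crowded points of a path is a standard device for spanners \cite{EP,TZ}. Cutting consistent shortest paths where they overlap is used in \cite{ABDGW}, and lanes play the role of heavy paths in a tree \cite{ST}. Lemma~\ref{lem:crude} uses Bourgain's random sets \cite{Bourgain} in the manner of distance sketches \cite{DGNP}. The graphs in Appendix~\ref{app:lower} are a simplified form of those of Abboud, Bodwin and Pettie \cite{ABP}. Our contribution there is the argument that they defeat every choice of conductances.

\subsection{Applications}

For analog computation, the results show that the short range found in \cite{JM} is not forced by linearity or by the wiring. With graded synapses and one global gain control, a circuit with $b$ bits of precision can serve every undirected graph with up to $\exp(b^{\Omega(1/\log(1/\delta))})$ nodes, for fixed $\delta$ and large $b$. The synapses form a hierarchy like that of a road network, in which long roads are strong and seldom meet. Graphs with positive integer edge lengths are covered by subdividing the edges, at the cost of extra units.

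There are limitations. The bounds are asymptotic, with large constants and exponents. The synapses are computed from the whole graph, using its shortest paths, so we obtain neither a faster digital algorithm nor a learning rule. Theorem~\ref{thm:lower} applies to the readout (\ref{eq:R}) in networks of the form (\ref{eq:W}). It does not exclude other circuits or decoders, and it leaves open the best power of $\log n$ for fixed $\delta$. For neuroscience, the main remaining question is whether local plasticity can produce such a hierarchy during exploration.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:roads}}\label{app:roads}

We start with the set of all roads and repeatedly reduce its congestion from $N$ to about $N^{6/7}$. Two facts are used throughout. Congestion is subadditive under unions. And if $r$ is a power of two, an $(r,N)$-sparse list of roads of length at most $r$ has congestion at most $N$.

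\subsubsection{Walkers and hubs}

Fix a positive integer $K$. Walkers move on $G$, one after another. We keep a list of their \emph{steps} and a set of \emph{hubs}, both initially empty. A step has a starting node and a \emph{size} $\sigma\in\{1,2,4,\dots\}$, and it is a road of length at most $\sigma$.

A walker at $p$ may attempt a step of size $\sigma$ only if $B(p,8\sigma)$ contains no hub. If at least $K$ recorded steps of that size start in $B(p,4\sigma)$, the attempt fails: $p$ becomes a hub, it \emph{owns} $K$ of those steps, and the walker stops. Otherwise the step is taken and recorded. This rule has two consequences.

\begin{itemize}
\item[(S1)] \emph{The steps of size $\sigma$ are $(\sigma,K)$-sparse.} Those that meet $B(z,\sigma)$ start within $4\sigma$ of each other. So when the last of them was recorded, there were fewer than $K$ others.
\item[(S2)] \emph{No step has two owners.} Two owners of a step of size $\sigma$ would lie within $8\sigma$ of each other, so the later attempt would not have been allowed.
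\end{itemize}

\begin{lemma}\label{lem:target}
For every nonempty set $U$ of nodes there is a set of roads of congestion $O(L^4)$ in which every node $x$ has a route to some node of $U$, with $O(L^4)$ hops and length at most $(1+\frac1{3L})D(x,U)$.
\end{lemma}

\begin{proof}
Let $\eta=1/(12L^2)$. A walker started at $x$ moves in two phases.

In the first phase it follows a road to a nearest node of $U$. Let $p$ be its position and $\rho=D(p,U)$. If $\eta\rho<8$, it finishes by single edges. Otherwise, if $B(p,\eta\rho)$ contains a hub, it enters the second phase. Otherwise it attempts a step whose length and size are the power of two in $(\eta\rho/16,\eta\rho/8]$.

In the second phase it follows a road to a nearest hub. Let $\rho'$ be the remaining distance, which is also its distance to the set of hubs. If $\rho'<16$, it finishes by single edges. Otherwise it attempts a step whose length and size are the power of two in $(\rho'/32,\rho'/16]$.

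All these attempts are allowed, and the final single edges are not recorded. The walker ends in $U$ or at a hub. Each step reduces the remaining distance by a fraction at least $\eta/16$, so the walker makes at most $S=O(L^3)$ hops. Take $K=2S$.

We perform rounds $i=0,\dots,L-1$, each beginning with no steps and no hubs. In round $i$, one walker starts from each node of $X_i$. Here $X_0$ is the set of all nodes, and $X_{i+1}$ is the set of hubs created in round $i$. By (S2), $|X_{i+1}|\le|X_i|/2$, so $X_L$ is empty. The route of $x$ follows its walker in round $0$, then the round $1$ walker of the hub at which it arrived, and so on until it reaches $U$. It has at most $LS$ hops. By (S1), the steps of all rounds have congestion at most $LK$.

Suppose a walker goes from $x$ to $x'$, covering distances $a$ and $a'$ in the two phases. Then $a'\le\eta D(x,U)$ and $D(x',U)\le D(x,U)-a+a'$. Hence $a+a'+D(x',U)\le(1+2\eta)D(x,U)$. By induction over the rounds, the route has length at most $(1+2\eta)^LD(x,U)\le(1+\frac1{3L})D(x,U)$.
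\end{proof}

\begin{lemma}\label{lem:crude}
There is a set $\cF_0$ of roads of congestion $O(L^6)$ in which any two nodes $x,y$ are joined by a route with $O(L^4)$ hops and length at most $6LD_{xy}$.
\end{lemma}

\begin{proof}
Let $D=D_{xy}>0$. Since $2^L>n$, some $a\in\{0,3D,\dots,3(L-1)D\}$ has $|B(x,a+3D)|\le2|B(x,a)|$. Choose $q\in\{1,\dots,L+1\}$ with $2^{-q}|B(x,a+3D)|\in(\frac14,\frac12]$. Let $U$ contain each node independently with probability $2^{-q}$. With probability at least $\frac18\cdot\frac12$, the set $U$ has exactly one node $w$ in $B(x,a+3D)$, and $w\in B(x,a)$.

In that case both $x$ and $y$ are within $a+D\le3LD$ of $U$. Their routes from Lemma~\ref{lem:target} have length at most $a+2D$, so both end at $w$. Together they join $x$ to $y$ with length at most $6LD$.

Draw $O(L)$ independent sets for each $q$. By a union bound, with probability at least $1/2$ every pair is served by one of these $O(L^2)$ sets. Let $\cF_0$ be the union of the corresponding sets of roads.
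\end{proof}

\subsubsection{Trimming a list of roads}

Let $1\le\sigma\le\ell\le r/8$ be powers of two, and consider an $(r,M)$-sparse list of roads of length at most $\ell$. To \emph{trim} the list with size $\sigma$ and threshold $K$, begin with no steps and no hubs and treat the roads in turn.

A walker starts at one end of the road and attempts steps of size $\sigma$ along it. They have length $\sigma$, except possibly the last. The walker stops at the other end, or earlier as soon as there is a hub within $8\sigma$. If it stops early at $p$, a second walker goes from the other end towards $p$ by the same rule, and stops at some $p'$. If $p\ne p'$, the part between them is the \emph{middle} of the road. The rest of the road is covered by steps.

When all roads have been treated, apply Lemma~\ref{lem:target} with $U$ equal to the set of hubs, if there are any. The outcome has the following properties.

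\begin{itemize}
\item[(T1)] Each road contributes at most $\ell/\sigma+2\le3\ell/\sigma$ steps, and the steps are $(\sigma,K)$-sparse.
\item[(T2)] Each end of a middle is joined to a hub by a route of length at most $16\sigma$ with $O(L^4)$ hops, which we call its \emph{ramp}. The ramps use a set of roads of congestion $O(L^4)$.
\item[(T3)] Every ball $B(z,r/2)$ contains at most $3M\ell/(\sigma K)$ hubs.
\end{itemize}

For (T3), the steps owned by these hubs start in $B(z,r)$. They therefore come from at most $M$ roads, and the bound follows from (T1) and (S2).

\subsubsection{One round of reduction}

A round replaces each road by a walk. Some hops of this walk are \emph{open} and may be replaced again in the next round. The others are \emph{closed} and are kept. To stop errors from piling up over the rounds, a relative error $\theta$ is permitted only on the parts that become closed. Accordingly, define the \emph{cost} of a walk as $1+\theta$ times its open length, plus its closed length.

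\begin{lemma}\label{lem:round}
Let $0<\theta\le1$, and let $\cH$ have congestion at most $N$, where $N\ge1$. There are sets of roads $\cH'$ and $\cF$, of congestion at most $(L/\theta)^{O(1)}N^{6/7}$ and $(L/\theta)^{O(1)}$ respectively, with the following property. The ends of each $Q\in\cH$ are joined by a walk with $(L/\theta)^{O(1)}$ hops, whose open hops $Q_1,Q_2,\dots$ belong to $\cH'$ and whose closed hops are roads of $\cF$ or single edges, such that
\begin{itemize}
\item[(a)] the cost of the walk is at most $(1+\theta/L)(1+\theta)|Q|$;
\item[(b)] $\sum_i\sqrt{|Q_i|}\le A\sqrt{|Q|}$, where $1\le A=O(\theta^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eps_1$ and $\eps_2$ be the largest integer powers of two with $\eps_1\le\theta/(2^{11}L)$ and $\eps_2\le\theta/2^8$. Put
$$
K_1=\lceil N^{4/7}\rceil,\qquad K_2=\lceil N^{6/7}\rceil .
$$
We treat each class $j$ separately, which costs a factor $L$ in congestion. Let $r=2^j$ and $\sigma_1=\eps_1r$. If $\eps_2\sigma_1<1$, replace each road of the class by its single edges, all closed. Otherwise cut each road into at most $8$ segments of length at most $r/8$. The list of segments is $(r,8N)$-sparse.

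\medskip\noindent\emph{First stage.}
Trim the segments with $\ell=r/8$, size $\sigma_1$ and threshold $K_1$. Replace each middle by its two ramps, which are closed, and by the road between their hubs, which is open. That road is omitted if the two hubs coincide.

The new road is at most $32\sigma_1$ longer than the middle, so its length is at most $r/4$. If it meets $B(z,r/4)$, both its ends lie in $B(z,r/2)$. By (T3), the set of these roads has congestion at most
\begin{equation}\label{eq:c1}
\big(3N/(\eps_1K_1)\big)^2 .
\end{equation}
Regard the rest of each segment as open for the moment. The cost then rises by at most $96\sigma_1$ per segment, and so by at most $768\,\eps_1r\le(\theta/L)|Q|$ for the road $Q$.

What is left of a segment consists of at most two roads covered by steps, which we call \emph{thin}. The list of thin roads is $(r,16N)$-sparse. By (T1) it is also $(\sigma_1,K_1)$-sparse.

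\medskip\noindent\emph{Second stage.}
Each thin road has at most one untreated subpath, called its \emph{remainder}, which is initially the whole road. For $\ell=r/8,r/16,\dots,2\sigma_1$ in turn, the remainders have length at most $\ell$, and we trim them with size $\sigma=\eps_2\ell$ and threshold $K_2$. The steps become open hops, of congestion at most $K_2$. A middle of length at most $\ell/2$ becomes the new remainder. The longer middles are grouped into \emph{bundles} according to the ordered pair of hubs reached by their ramps.

The members of a bundle with fewer than $K_1$ members become open hops, unchanged. If one of them meets $B(z,r/8)$, both its hubs lie in $B(z,r/2)$. By (T3), these hops have congestion at most
\begin{equation}\label{eq:c2}
K_1\big(48N/(\eps_2K_2)\big)^2 .
\end{equation}

From each bundle with at least $K_1$ members, choose a representative uniformly and independently. At most $K_1$ of the current middles meet a given ball of radius $\sigma_1$, because they lie on different thin roads. So the number of representatives that meet the ball is a sum of independent indicators with mean at most $1$. It reaches $2L$ with probability at most $1/(2L)!\le1/(2n^2)$. We can therefore fix a choice in which the representatives are $(\sigma_1,2L)$-sparse. Cut each of them into at most $1/\eps_1$ roads of length at most $\sigma_1$. These roads have congestion at most $2L/\eps_1$.

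Now replace each member $I$ of such a bundle as follows. Go by two ramps, through the first hub, to the start of the representative $I^*$. Follow $I^*$, and return by two ramps through the second hub. All these hops are closed. Since $I^*$ is a shortest path, $|I^*|\le|I|+64\sigma$. As $|I|>\ell/2$, the replacement has length at most
$$
|I|+128\sigma\le(1+256\,\eps_2)|I|\le(1+\theta)|I| .
$$
Thus the second stage does not raise the cost, and (a) holds.

After the last value of $\ell$, the remainders have length at most $\sigma_1$. They become open hops, of congestion at most $K_1$.

\medskip\noindent\emph{Counting.}
Let $\cH'$ consist of the open hops, and let $\cF$ consist of the roads used by ramps and the pieces of representatives. Each of $K_1$, $K_2$, (\ref{eq:c1}) and (\ref{eq:c2}) is at most $(L/\theta)^{O(1)}N^{6/7}$, and there are at most $L$ values of $j$ and of $\ell$. This gives the bound for $\cH'$. The bounds for $\cF$ and for the number of hops follow from (T1), (T2) and the treatment of representatives.

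For (b), the road $Q$ gives rise to at most $8$ roads between hubs and at most $16$ thin roads. A thin road yields, for each $\ell$, at most $3/\eps_2$ steps of length at most $\eps_2\ell$. Apart from these it yields at most one open hop. Hence
$$
\sum_i\sqrt{|Q_i|}\le24\sqrt r+48\sum_\ell\sqrt{\ell/\eps_2}=O\big(\sqrt{r/\theta}\big),
$$
and $r<2|Q|$.
\end{proof}

\subsubsection{Iteration}

Put $\theta=\delta/10$ and $t=\lceil5\kappa\rceil\le5L$. Let $\cH_0$ be the set of all roads, which has congestion at most $n^2$. Apply Lemma~\ref{lem:round} $t$ times, obtaining $\cH_1,\dots,\cH_t$ and $\cF_1,\dots,\cF_t$. Since $(6/7)^5<1/2$, the congestion of $\cH_t$ is at most
$$
(L/\theta)^{O(1)}\,n^{2(6/7)^t}\le(L/\theta)^{O(1)}\,n^{2\cdot2^{-\kappa}}=(L/\theta)^{O(1)}/\delta .
$$
So $\cH=\cH_t\cup\cF_0\cup\cF_1\cup\dots\cup\cF_t$ has congestion $(L/\delta)^{O(1)}$.

Fix $x\ne y$, let $D=D_{xy}$, and put $\omega=\big(\theta/(6LtA^t)\big)^2$. Start with the road from $x$ to $y$ as a single open hop. In each of the $t$ rounds, first set aside the open hops shorter than $\omega D$, and then replace the other open hops according to Lemma~\ref{lem:round}. At the end, replace every hop that was set aside by its route in $\cF_0$. The result is a route in $\cH$.

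By (a), the cost of the hops not set aside never exceeds $(1+\theta)(1+\theta/L)^tD\le e^{6\theta}D\le(1+8\theta)D$. By (b), the square roots of the lengths of the open hops always sum to at most $A^t\sqrt D$. So the hops set aside in one round have total length at most $\sqrt{\omega D}\cdot A^t\sqrt D$. Over all rounds, their routes in $\cF_0$ have length at most $6LtA^t\sqrt\omega\,D=\theta D$. The whole route thus has length at most $(1+9\theta)D\le(1+\delta)D$.

In each round at most $2/\omega$ open hops are long enough to be replaced by Lemma~\ref{lem:round}. The route therefore has at most $(t/\omega)(L/\theta)^{O(1)}\le(1/\delta)^{O(\kappa)}$ hops.

Every construction above takes polynomial time. Each random choice succeeds with probability at least $1/2$ and can be checked in polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsubsection{The graphs}

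Fix an integer $\ell\ge2$ and put $q=2\ell-1$. Following \cite{ABP}, we build graphs $G_i$ with $p_i$ input ports, $p_i$ output ports, and a family of \emph{test paths} from inputs to outputs. The graph $G_0$ is $K_{4,4}$. Its two sides are the ports, and its $16$ edges are the test paths.

Given $G_{i-1}$, write $p=p_{i-1}$ and number the ports of each kind $1,\dots,p$. Let $\Gamma=(\mathbb Z/\ell p^2\mathbb Z)^4$. The graph $G_i$ has layers $h=0,\dots,2\ell$, with one site $(h,x)$ for each $x\in\Gamma$. In the $q$ inner layers a site is a copy of $G_{i-1}$. In layers $0$ and $2\ell$ a site is a single node, which stands for all ports of that site. These single nodes are the input and output ports of $G_i$, respectively.

Sites are joined by \emph{links}, which are new paths of length $q^i$. For all $x\in\Gamma$ and $1\le a,a'\le p$:
\begin{itemize}
\item for odd $h$, a link joins input $a$ of $(h-1,x)$ to input $a$ of $(h,\,x+(a,a^2,0,0))$;
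\item for even $h\ge2$, a link joins output $a'$ of $(h-1,x)$ to output $a'$ of $(h,\,x+(0,0,a',a'^2))$.
\end{itemize}
A test path of $G_i$ is specified by a starting site $(0,x)$ and a test path of $G_{i-1}$, say from input $a$ to output $a'$. It takes links with labels $a,a',a,a',\dots$, and it crosses each copy along the given test path, alternately forwards and backwards.

Call the edges in the copies of $K_{4,4}$ \emph{base edges}. By induction, every base edge lies on exactly one test path. A test path of $G_i$ has $q^i$ base edges, all in different copies of $K_{4,4}$. Its length is
$$
D_i=qD_{i-1}+2\ell q^i=(1+2\ell i)\,q^i .
$$
Let $n_i$ be the number of nodes of $G_i$. Since $p_i=\ell^4p^8$, and both $p$ and $q^{i-1}$ are at most $n_{i-1}$,
$$
n_i\le(2\ell+1)\,p_in_{i-1}+2\ell\,p_i\,p\,q^i\le\ell^9n_{i-1}^{10}.
$$
Thus $\ell n_i\le(\ell n_{i-1})^{10}$. With $\ell n_0=8\ell\le\ell^4$ this gives $n_i\le\ell^{4\cdot10^i}$.

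\begin{lemma}\label{lem:rigid}
Let $S$ be a set of base edges on one test path of $G_i$. Give each $e\in S$ the length $5/4$. At each end of each $e\in S$, give one other base edge the length $1/2$. Let all remaining edges have length $1$. Then
\begin{itemize}
\item[(i)] every path from an input to an output has length at least $D_i-q^i/2$;
\item[(ii)] every path between the ends of the test path has length at least $D_i+|S|/4$.
\end{itemize}
\end{lemma}

\begin{proof}
For $i=0$, claim (i) is clear. Claim (ii) holds because any other path between the ends of an edge has at least three edges.

Let $i\ge1$. A path from an input to an output uses a link between each two consecutive layers. In each inner layer it crosses some copy of $G_{i-1}$ between an input and an output. By induction these crossings have total length at least $qD_{i-1}-q^i/2$, which proves (i). If the path uses more than $2\ell$ links, its length is at least $D_i+q^i/2$, which is enough for (ii).

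Otherwise it visits the layers in order. Let its labels at odd $h$ be $a_1,\dots,a_\ell$, and let $a$ be the corresponding label of the test path. As the two paths have the same ends, $\sum a_j\equiv\ell a$ and $\sum a_j^2\equiv\ell a^2$ modulo $\ell p^2$. All these numbers lie in $[1,\ell p^2]$, so the congruences are equalities. Hence $\sum(a_j-a)^2=0$. The same argument applies at even $h$. The path therefore uses the same links as the test path, and (ii) follows by induction in each copy that it crosses.
\end{proof}

\subsubsection{Arbitrary conductances}

Take $k=\lceil\kappa/4\rceil$, $\ell=\lfloor\delta^{-1/80}\rfloor$ and $Z=q^k$. For large $n$ we have $\ell\ge2$, so $q\ge\ell+1$ and $Z\ge(1/\delta)^{\kappa/320}$. Since $10^k\le10\cdot2^\kappa$, we get $n_k\le(1/\delta)^{2^{\kappa-1}}=n$. Also $k=O(\ln\ln n)=O(\delta^{-1/2})$, so for large $n$
\begin{equation}\label{eq:slack}
\delta D_k=\delta(1+2\ell k)Z\le Z/16 .
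\end{equation}
Join the components of $G_k$ by a tree of bridges, and attach a pendant path to reach $n$ nodes. This creates no new path between two nodes of the same component.

Let any conductances be given. At every node of every copy of $K_{4,4}$, mark one base edge of largest conductance. At most $8$ of the $16$ edges of a copy are marked. Since the test paths partition the base edges equally, some test path, with ends $s$ and $g$, has a set $S$ of at least $Z/2$ unmarked base edges. Apply Lemma~\ref{lem:rigid}, shortening at each end of $e\in S$ the edge marked at that node. The resulting lengths $\lambda$ satisfy $D^\lambda_{sg}\ge D_k+Z/8$.

These lengths obey (\ref{eq:admissible}) for all $\nu\in[0,1]$. Only the ends of edges in $S$ need to be checked. Such a node has exactly one lengthened edge, and a shortened edge of at least the same conductance. So it suffices that
$$
\cosh(5\nu/4)+\cosh(\nu/2)\le2\cosh\nu .
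$$
The right side minus the left, divided by $\nu^2$, is a power series in $\nu^2$ whose non-constant coefficients are negative. It is thus decreasing, and at $\nu=1$ it equals $0.070\ldots>0$.

For $\mu\in[1/n,1]$, apply Lemma~\ref{lem:decay} with $\nu=\mu-1/n$. Using $D_k+Z/8\le2n$, then (\ref{eq:slack}) and $D_{sg}\le D_k$, we obtain
$$
-\ln Y_{sg}(\mu)\ge\mu\,(D_k+Z/8)-2-\ln(3n^2)\ge(1+\delta)\,\mu D_{sg}+\frac{\mu Z}{16}-\ln(23n^2).
$$
This proves the theorem. \qed

\end{document}
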